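\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Relaxation of a Bernoulli state in the one-dimensional Q2R model -- a short derivation based on sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Q2R cellular automaton, a reversible Ising dynamics, on an infinite chain whose initial spins are independent and have a common bias. Lindgren and Olbrich determined the correlation information of this system at every length and time. They showed that the entropy density estimated from blocks of any fixed length $m\ge2$ converges to its equilibrium value, while the true entropy density stays constant and the excess entropy grows linearly. We give a short, self-contained proof of these results. A block of spins records the increments of one random walk modulo 2, observed at a list of points taken out of order. Sorting the list preserves the entropy and makes the increments independent. This gives a single closed formula for all block entropies at all positive times, from which the results can be read off.
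\end{abstract}

\section{Introduction}

A reversible dynamics loses no information about its initial state, and yet large reversible systems are seen to relax to equilibrium, see, e.g., \cite{Lebowitz1999}. Where does the initial order go, and how large a part of the system must be inspected in order to recover it?

Lindgren and Olbrich \cite{LO2017} answered these questions exactly for the Q2R model on an infinite chain, started from a magnetised Bernoulli state. Their main result has three parts: (i) the correlation information is given explicitly at every length and time, and from length three onwards it moves outwards by two sites per time step, (ii) the excess entropy grows linearly after the first step, with an explicit slope, and (iii) the entropy density estimated from blocks of any fixed length $m\ge2$ tends to the equilibrium value, which exceeds the conserved entropy density.

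The purpose of this paper is to prove all three parts, under the same assumptions and with the same exact constants, by a simpler argument. Each spin is the sum modulo 2 of two partial sums of the initial spins, and neighbouring spins have one of these in common. A block of $m$ spins therefore corresponds to a list of $m+1$ integers. We show that its entropy is a sum over the gaps between these integers, once they are put in increasing order. The integers form two arithmetic progressions, so the gaps are easily counted.

In \cite{LO2017}, which contains the only earlier proof that we know of, the block entropies and the correlation information are split according to the type of the last site. Conditional independence and reflection symmetry eliminate the even lengths, and a recursion links the odd lengths at successive times. Lengths one and two are computed separately, length three is deduced from the conservation of entropy density, and the excess entropy is found by summing the recursion. The count of gaps replaces all of these steps. We keep the starting point of \cite{LO2017}, that a spin is the parity of an interval of initial spins, and prove it again in the form that we need.

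In \cite{Kari2015} the approach to equilibrium is discussed for surjective cellular automata in general, and a question raised there was one motivation for \cite{LO2017}. In \cite{Wilkinson2022} the present dynamics is studied under the name Rule 150. Its domain walls move freely to the left and to the right, and this is used to find stationary states, relaxation spectra and large deviations. Our two progressions reflect the same free motion. Linear growth of mutual information in a reversible automaton is also reported in \cite{Pizzi2022}.

Section \ref{sec:model} defines the model. In section \ref{sec:evolution} we derive the block entropies and obtain (i) and (ii) as Propositions \ref{prop:k} and \ref{prop:eta}. Section \ref{sec:equilibrium} proves (iii) as Proposition \ref{prop:h}, and section \ref{sec:discussion} interprets the argument. Only elementary properties of Shannon entropy \cite{Cover1991} are assumed.

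\section{Q2R -- a reversible dynamics for the Ising chain}
\label{sec:model}

At time $t\ge0$ each site $i\in\mathbb Z$ carries a spin $s_{i,t}\in\{0,1\}$, where $1$ means up. A pair of neighbours has energy $-1$ if their spins agree and $+1$ if they differ. Each site also carries a mark, determined by a phase $\phi\in\{0,1\}$: site $i$ is \emph{updating} at time $t$ if $i+t+\phi$ is even, and \emph{quiescent} otherwise.

The Q2R rule \cite{Vichniac1984} flips an updating spin exactly when this costs no energy, that is, when its two neighbours differ. With $\oplus$ denoting addition modulo 2,
\begin{equation}
s_{i,t+1}=
\begin{cases}
s_{i-1,t}\oplus s_{i,t}\oplus s_{i+1,t} & \text{if $i$ is updating at time $t$,}\\
s_{i,t} & \text{if $i$ is quiescent at time $t$.}
\end{cases}
\label{eq:rule}
\end{equation}
A step is undone by updating the same sites once more, so the dynamics is reversible. As in \cite{LO2017}, the \emph{state} of a site consists of its spin and its mark, and thus takes four values.

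\section{Exact time evolution from a Bernoulli initial state}
\label{sec:evolution}

Throughout the paper the initial spins $\xi_i=s_{i,0}$ are independent and equal to $1$ with probability $p$, where $0<p<1/2$. The phase $\phi$ is a fair bit independent of them, which makes the sequence of states spatially stationary at every time. Logarithms are natural.

Put $\lambda=1-2p$. By independence, $(-1)^{\xi_1+\dots+\xi_n}$ has mean $\lambda^n$. The parity of $n\ge1$ initial spins therefore has distribution $\{\frac12(1+\lambda^n),\frac12(1-\lambda^n)\}$, and we denote its entropy by $S_n$. Expanding the logarithms gives
\begin{equation}
S_n=\log2-\sum_{j\ge1}\frac{\lambda^{2jn}}{2j(2j-1)}\;.
\label{eq:S}
\end{equation}
Hence $S_n$ is strictly increasing and strictly concave in $n$, and $0<\log2-S_n\le\lambda^{2n}\log 2$. We write
\begin{equation}
\zeta=S_2-S_1>0\;.
\end{equation}

\subsection{Evolution of the spins and the magnetisation}

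Define a random walk modulo 2 by $Z_0=0$ and $Z_{i-1}\oplus Z_i=\xi_i$ for all $i\in\mathbb Z$, so that
\begin{equation}
Z_a\oplus Z_b=\xi_{a+1}\oplus\dots\oplus\xi_b\qquad\text{for }a<b\;.
\label{eq:Z}
\end{equation}
The following is Proposition 1 of \cite{LO2017}, rewritten in the manner of d'Alembert's solution of the wave equation.

\begin{proposition}\label{prop:solution}
Let $a_t(i)=i-t$ if site $i$ is updating at time $t$, and $a_t(i)=i+t$ if it is quiescent. Then, for all $i\in\mathbb Z$ and $t\ge0$,
\begin{equation}
s_{i,t}=Z_{a_t(i-1)}\oplus Z_{a_t(i)}\;.
\label{eq:solution}
\end{equation}
\end{proposition}

\begin{proof}
For $t=0$ this is the definition of $Z$. Assume it at time $t$. If $i$ is quiescent, its spin keeps the value $Z_{i-1-t}\oplus Z_{i+t}$, which is the formula for an updating site at time $t+1$. If $i$ is updating, the sum of three spins in Eq.~(\ref{eq:rule}) telescopes to $Z_{i-2-t}\oplus Z_{i+1+t}$, which is the formula for a quiescent site at time $t+1$.
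\end{proof}

For $t\ge1$ an updating spin is thus the parity of $2t-1$ initial spins, and a quiescent spin is the parity of $2t+1$. The magnetisation, which is the mean of $-(-1)^{s_{i,t}}$, equals $-\frac12(\lambda^{2t-1}+\lambda^{2t+1})$ and decays exponentially, as found in \cite{LO2017}.

\subsection{Evolution of the information-theoretic quantities}

\subsubsection{Block entropies and derived quantities}

Let $H_m(t)$ be the entropy of the states of the sites $1,\dots,m$ at time $t$, with $H_0(t)=0$. The entropy density and its estimate from blocks of length $m$ are
\begin{equation}
h(t)=\lim_{m\to\infty}\frac{H_m(t)}{m}\;,\qquad h_m(t)=H_m(t)-H_{m-1}(t)\;.
\end{equation}
The correlation information \cite{Lindgren1987} is defined by $k_1(t)=\log4-H_1(t)$ and
\begin{equation}
k_m(t)=2H_{m-1}(t)-H_m(t)-H_{m-2}(t)\qquad\text{for }m\ge2\;.
\label{eq:kdef}
\end{equation}
The latter is the mutual information between the two ends of a block, given its interior. The excess entropy \cite{Grassberger1986,Crutchfield2003} is
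\begin{equation}
\eta(t)=\lim_{m\to\infty}\big(H_m(t)-m\,h(t)\big)\;.
\end{equation}
It can also be written as $\sum_m(m-1)k_m(t)$, and so serves as a measure of correlation length.

At $t=0$ the spins of a block are independent and its marks contribute one fair bit, so
\begin{equation}
H_m(0)=\log2+mS_1\qquad\text{for }m\ge1\;.
\label{eq:H0}
\end{equation}
In particular $k_1(0)=\log2-S_1$, $k_2(0)=\log2$, and $k_m(0)=0$ for $m\ge3$.

\subsubsection{Block entropies of the Q2R chain by sorting}

The only probabilistic input is the familiar independence of the increments of a random walk.

\begin{lemma}\label{lem:sort}
Let $a_0,\dots,a_m$ be distinct integers, and let $b_0<\dots<b_m$ be the same integers in increasing order. The vector $(Z_{a_{i-1}}\oplus Z_{a_i})_{i=1}^m$ has entropy $\sum_{i=1}^m S_{b_i-b_{i-1}}$.
\end{lemma}

\begin{proof}
Adding consecutive entries of the vector gives $Z_a\oplus Z_b$ for any two integers $a,b$ in the list. The same is true of the vector $(Z_{b_{i-1}}\oplus Z_{b_i})_{i=1}^m$. The two vectors therefore determine each other and have equal entropy. By Eq.~(\ref{eq:Z}), the entries of the second are parities of disjoint sets of initial spins, so they are independent, with entropies $S_{b_i-b_{i-1}}$.
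\end{proof}

We call the differences $b_i-b_{i-1}$ the \emph{gaps}. As an example, take $m=6$ and suppose that site $0$ is updating at time $t$. The lists supplied by Proposition \ref{prop:solution} for $t=2$ and $t=5$ are
\[
\begin{array}{c|c|c|c|c}
t & a_t(0),\dots,a_t(6) & \text{sorted} & \text{gaps} & \text{entropy}\\ \hline
2 & -2,3,0,5,2,7,4 & -2,0,2,3,4,5,7 & 2,2,1,1,1,2 & 3S_2+3S_1\\
5 & -5,6,-3,8,-1,10,1 & -5,-3,-1,1,6,8,10 & 2,2,2,5,2,2 & 5S_2+S_5
\end{array}
\]
These rows show the two patterns that can occur. To cover both with one formula, let $F$ be the function on $\mathbb R$ with
\begin{equation}
F(x)=S_1+(x-1)\zeta\quad\text{for }x\le1\;,\qquad F(n)=S_n\quad\text{for }n=1,3,5,\dots\;,
\label{eq:F}
\end{equation}
interpolated linearly between consecutive odd integers.

\begin{proposition}\label{prop:H}
For all $m\ge1$ and $t\ge1$, the block entropy is
\begin{equation}
H_m(t)=\log2+(m-1)S_2+F(2t+1-m)\;.
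\label{eq:H}
\end{equation}
\end{proposition}

\begin{proof}
The marks of the block are equivalent to $\phi$. Hence $H_m(t)$ is $\log2$ plus the entropy of $(s_{1,t},\dots,s_{m,t})$ at fixed $\phi$, averaged over the two values of $\phi$.

Fix $\phi$. Among $a_t(0),\dots,a_t(m)$, let $L$ be the set of values $i-t$ from updating sites and $R$ the set of values $i+t$ from quiescent sites. These are non-empty arithmetic progressions with step 2 and opposite parities. The $m+1$ values are thus distinct, and Lemma \ref{lem:sort} applies to Eq.~(\ref{eq:solution}). Consider the odd integer
\[
d=\min R-\max L\;.
\]
If $d>0$, one gap equals $d$ and the other $m-1$ equal 2. The entropy is $(m-1)S_2+S_d$.

If $d<0$, the progressions overlap. Since $t\ge1$, we have $\min L\le1-t<t\le\min R$ and $\max L\le m-t<m-1+t\le\max R$. So $L\cup R$ contains every integer from $\min R-1$ to $\max L+1$, and any further points are spaced by 2. Thus $2-d$ gaps equal 1 and the others equal 2. The entropy is $mS_2-(2-d)\zeta$.

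In both cases the entropy equals $(m-1)S_2+F(d)$, and it remains to average over $\phi$. We have $\min R=t$ if site $0$ is quiescent and $\min R=t+1$ otherwise. Likewise $\max L=m-t$ if site $m$ is updating and $\max L=m-t-1$ otherwise. Put $n=2t+1-m$. For even $m$, both phases give $d=n$. For odd $m$ they give $d=n-1$ and $d=n+1$, and $F$ is linear between these two odd integers. In either case the average of $F(d)$ is $F(n)$.
\end{proof}

\subsubsection{Correlation information and excess entropy}

The correlation information is a second difference of Eq.~(\ref{eq:H}), so for $m\ge3$ it is located at the corners of $F$. This gives Propositions 3--6 of \cite{LO2017} together.

\begin{proposition}\label{prop:k}
For $t\ge1$,
\begin{equation}
k_1(t)=\log2-\tfrac12(S_{2t-1}+S_{2t+1})\;,\qquad k_2(t)=\log2+S_{2t+1}-S_2\;,
\label{eq:k12}
\end{equation}
and for $m\ge3$, with $n=2t+2-m$,
\begin{equation}
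k_m(t)=
\begin{cases}
S_n-\frac12(S_{n-2}+S_{n+2}) & \text{if $m$ is odd and $m<2t+1$,}\\[2pt]
S_2-\frac12(S_1+S_3) & \text{if $m=2t+1$,}\\[2pt]
0 & \text{if $m$ is even or $m>2t+1$.}
\end{cases}
\label{eq:k}
\end{equation}
Moreover, $k_{m+2}(t+1)=k_m(t)$ for all $m\ge3$ and $t\ge0$.
\end{proposition}

\begin{proof}
Eq.~(\ref{eq:H}) gives $H_1(t)=\log2+\frac12(S_{2t-1}+S_{2t+1})$ and $H_2(t)=\log2+S_2+S_{2t-1}$, and hence Eq.~(\ref{eq:k12}). For $m\ge3$ it gives
\[
k_m(t)=2F(n)-F(n-1)-F(n+1)\;,
\]
which is the drop in the slope of $F$ at $n$. The slope is $\zeta$ to the left of $1$, and $\frac12(S_{j+2}-S_j)$ on $[j,j+2]$ for odd $j\ge1$. This proves Eq.~(\ref{eq:k}). The last identity holds for $t\ge1$ because both sides have the same $n$, and for $t=0$ because both sides vanish.
\end{proof}

By the strict concavity of $S_n$ we have $k_{2t+1}(t)>0$. At time $t\ge1$ the longest blocks with correlation information thus have length exactly $2t+1$, and the states form a Markov process in space of order $2t$.

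Long blocks fall on the linear part of $F$. This gives the conservation of entropy density together with Proposition 7 of \cite{LO2017}.

\begin{proposition}\label{prop:eta}
The entropy density is $h(t)=h:=S_1$ for all $t\ge0$. The excess entropy is
\begin{equation}
\eta(0)=\log2\;,\qquad \eta(t)=(2t-1)\zeta+\log2\quad\text{for }t\ge1\;.
\end{equation}
\end{proposition}

\begin{proof}
For $t=0$ use Eq.~(\ref{eq:H0}). For $t\ge1$ and every $m\ge2t$, Eqs.~(\ref{eq:F},~\ref{eq:H}) give
\[
H_m(t)=\log2+(m-1)S_2+S_1+(2t-m)\zeta=mS_1+(2t-1)\zeta+\log2\;.\qedhere
\]
\end{proof}

\section{The reversible approach to equilibrium}
\label{sec:equilibrium}

The equilibrium entropy density $h_{\rm eq}$ is the largest entropy density of a stationary spin process $(\sigma_i)$ with the same energy density as the initial state, namely $-\lambda^2$. This constraint says that $\sigma_0\oplus\sigma_1$ is distributed as $\xi_0\oplus\xi_1$. Writing $H$ for Shannon entropy, the entropy density of such a process is at most
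\[
H(\sigma_1\mid\sigma_0)=H(\sigma_0\oplus\sigma_1\mid\sigma_0)\le H(\sigma_0\oplus\sigma_1)=S_2\;.
\]
The bound is attained when $\sigma_0$ is a fair bit and the variables $\sigma_i\oplus\sigma_{i+1}$ are independent of it and of each other. This process is the Ising chain in zero field. Therefore
\begin{equation}
h_{\rm eq}=S_2=h+\zeta\;.
\end{equation}

\subsection{Convergence of the finite-length estimates}

The first difference of Eq.~(\ref{eq:H}) gives the convergence stated in Eq.~(64) of \cite{LO2017}, with an exact error term.

\begin{proposition}\label{prop:h}
Let $t\ge1$. For $m>2t$ we have $h_m(t)=h$. For $2\le m\le2t$,
\begin{equation}
0<h_{\rm eq}-h_m(t)=\tfrac12(S_{j+2}-S_j)\le\lambda^{2(2t-m)}\;,
\label{eq:hm}
\end{equation}
where $j$ is the odd member of $\{2t-m,\,2t-m+1\}$. In particular, for each fixed $m\ge2$, $h_m(t)$ converges exponentially to $h_{\rm eq}$ as $t\to\infty$.
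\end{proposition}

\begin{proof}
For $m\ge2$, Eq.~(\ref{eq:H}) shows that $S_2-h_m(t)$ is the slope of $F$ on $[2t+1-m,\,2t+2-m]$. If $m>2t$, this slope is $\zeta$. Otherwise the interval lies in $[j,j+2]$ with $j\ge1$, and the slope is $\frac12(S_{j+2}-S_j)$. By Eq.~(\ref{eq:S}), this is positive and at most $\log2-S_j\le\lambda^{2j}$.
\end{proof}

The limits of long times and long blocks consequently do not commute:
\begin{equation}
\lim_{t\to\infty}\lim_{m\to\infty}h_m(t)=h\;<\;h_{\rm eq}=\lim_{m\to\infty}\lim_{t\to\infty}h_m(t)\;.
\end{equation}

\section{Discussion}
\label{sec:discussion}

Eq.~(\ref{eq:H}) expresses the block entropy as a term that is constant in time plus a fixed profile $F$, which travels towards longer blocks at two sites per step. The slopes of the profile give the entropy density estimates, its corners give the correlation information, and its linear tail gives the excess entropy. The transport of correlation information and the conservation of entropy density, which are steps in the proof in \cite{LO2017}, appear here as consequences.

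The gaps have a physical meaning. By Eq.~(\ref{eq:solution}), the increment of $Z$ between consecutive points of $L$, or of $R$, is a domain wall variable $s_{i,t}\oplus s_{i+1,t}$. That such a variable is the sum of two adjacent initial spins is already used in \cite{LO2017}, and $L$ and $R$ correspond to the two families of moving walls in \cite{Wilkinson2022}. For $m\le2t$ the walls in the block come from disjoint pairs of initial spins. They are independent, as in equilibrium, and each contributes $S_2=h_{\rm eq}$. In a longer block the two progressions can interleave. The block then reveals individual initial spins, each of which contributes only $S_1=h$.

For a long block, the gaps of length 2 survive only at the two ends of $L\cup R$. Their number is $2t-1$ on average over the phase, and each contributes $h_{\rm eq}-h$ more than a gap of length 1. Together with $\log2$ for the phase, this is the excess entropy. The mechanism is a classical counterpart of the quasiparticle picture of entanglement growth due to Calabrese and Cardy \cite{Calabrese2005}.

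\end{document}
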